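\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}

\title{Which Priors Can Be Sampled First?\\ Dimension and Smoothness Barriers for\\ Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian belief propagation (GaBP) with one node per unknown function has a grid-independent convergence condition, walk-summability. We ask for which priors this condition can be met with nodes of bounded dimension instead. We prove that it cannot for any continuous, nondegenerate prior on a domain of dimension two or more, nor for any such prior on an interval that is smoother than Brownian motion. This holds on every graph, with any number of hidden nodes, and even if the prior is only approximated. For the smooth priors, adding three points to any grid also leaves GaBP on the samples without a valid fixed point. Mat\'ern priors of smoothness $\nu$ show that the barrier is sharp: with pairwise observations and $K$ grid steps, GaBP needs $\Theta(K^{1+2\nu})$ rounds for $\nu<\frac12$ and $\Theta(K)$ rounds for $\nu=\frac12$, and it breaks down within a bounded number of rounds for $\nu>\frac12$.
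\end{abstract}

\section{Introduction}\label{sec:intro}
GaBP~\cite{WF} solves Gaussian estimation problems by local messages, and its standard guarantee on loopy graphs is walk-summability~\cite{MJW,Thesis}. Ranasinghe and de Abreu~\cite{RA} recently extended both to unknowns that are functions. They give each function one node, and argue against sampling first. With $K$ samples, a first-order Gauss-Markov prior needs $\Omega(K)$ rounds, a second-order stencil is not walk-summable, and a bandlimited prior makes GaBP diverge in simulations.

These findings concern three priors and one way of sampling. A designer could also approximate the prior, store a few derivatives with each sample, or add hidden nodes, as in multiscale models~\cite{Willsky}. For which priors does \emph{some} discretization with nodes of bounded dimension stay walk-summable? We prove that the domain must be one-dimensional, which excludes planar apertures and delay-Doppler functions, and that the prior must be no smoother than Brownian motion.

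Earlier negative results treat particular stencils, namely the thin-plate model~\cite{Thesis} and the second-order priors of~\cite[Thm.~2]{RA}. For a given matrix, valid fixed points of GaBP are understood through computation trees and the universal cover~\cite{MJW,SuWu,Watanabe}. The closest results on processes concern scalar attractive models, a subclass of the walk-summable ones. Up to scaling, their covariances are Green functions of Markov processes~\cite{EK}, and fractional Brownian motion is of this kind exactly when its Hurst index is at most $\frac12$~\cite{Eis,ET}. Linear-time mixing of GaBP on a cycle, up to logarithms, appears in~\cite{MVR}. We know of no obstruction that covers vector nodes, couplings of both signs, hidden nodes and approximate priors.

Our contributions are such an obstruction (Section~\ref{sec:barrier}), a proof that refinement makes GaBP on the samples actually fail for every smooth prior (Section~\ref{sec:grid}), and the exact order of the number of rounds for all Mat\'ern priors, together with a proof of failure for bandlimited ones (Section~\ref{sec:ex}).

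\noindent\emph{Notation:} The domain is $\T=[0,1]^d$; $\|\cdot\|$ is the Euclidean or spectral norm; $\rho(\cdot)$ is the spectral radius; $a,b,c$ are nodes; and $1_a$ is the indicator vector of $a$.

\section{Discretizations and GaBP}\label{sec:pre}
A \emph{model} is a finite zero-mean Gaussian vector with blocks $z_a$, one per node, and positive definite precision $J=[J_{ab}]$. As in~\cite{RA}, let $\bN$ have the entries
\begin{equation}
N_{ab}\triangleq\|J_{aa}^{-1/2}J_{ab}J_{bb}^{-1/2}\|\ \ (a\ne b),\qquad N_{aa}\triangleq0.
\end{equation}
The model is \emph{walk-summable} if $\rho(\bN)<1$. For scalar nodes, this means that the \emph{comparison matrix} $M$, with $M_{aa}=J_{aa}$ and $M_{ab}=-|J_{ab}|$, is positive definite.

Throughout, a \emph{prior} is a zero-mean Gaussian process $x(t)$ on $\T$ whose covariance $C(t,t')$ is continuous and \emph{nondegenerate}, i.e., $[C(t_j,t_k)]$ is positive definite for distinct points. Let $\gamma(t,t')\triangleq\E\{(x(t)-x(t'))^2\}$. For $d=1$, we call the prior \emph{smooth} if $\gamma(t,t')=o(|t-t'|)$ uniformly, i.e., if it is smoother than Brownian motion.

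\begin{definition}[Discretization]\label{def:disc}
A model \emph{reproduces} $C$ within $\epsilon$ on a finite set $F\subset\T$ if each $t\in F$ has a node $a(t)$ and a vector $e(t)$ such that $\tilde x(t)\triangleq e(t)^\top z_{a(t)}$ satisfies $|\E\{\tilde x(t)\tilde x(t')\}-C(t,t')|\le\epsilon$ on $F\times F$. A \emph{discretization} of $C$ is a sequence of models, with such readouts for all $t\in\T$, whose covariances $\E\{\tilde x(t)\tilde x(t')\}$ tend to $C$ pointwise.
\end{definition}

The graph is arbitrary, and nodes need not correspond to points. The definition thus covers exact samples, consistent finite differences, polynomials on cells, state-space models and multiscale models.

For scalar nodes, the precision messages of GaBP are
\begin{equation}\label{eq:W}
W_{a\to b}=-\frac{J_{ab}^2}{J_{a\setminus b}},\qquad J_{a\setminus b}\triangleq J_{aa}+\sum_{c\in\partial a\setminus\{b\}}W_{c\to a},
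\end{equation}
where $\partial a$ is the set of neighbors of $a$. They are \emph{valid} if all $J_{a\setminus b}>0$, as otherwise the integrals defining them diverge. GaBP \emph{breaks down within $n$ rounds} if equation~\eqref{eq:W} has no valid fixed point and the parallel schedule, started from zero messages, becomes invalid by round $n$. No schedule, damping or initialization can then make the messages converge to valid ones.

\section{Walk-Summability With Bounded Nodes}\label{sec:barrier}
\begin{theorem}[Dimension and smoothness barriers]\label{thm:main}
Let \textup{1)} $d\ge2$, or \textup{2)} $d=1$ and the prior be smooth. For every $m$, there are a finite $F\subset\T$ and $\epsilon>0$ such that no model with $\rho(\bN)\le1$ and nodes of dimension at most $m$ reproduces $C$ within $\epsilon$ on $F$. Hence, every discretization with bounded node dimension eventually has $\rho(\bN)>1$.
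\end{theorem}

The proof attaches a resistor network to each model. The prior forces nearby points to be close in resistance, whereas a node of dimension $m$ allows only $m$ points to be at resistance zero from each other. The two properties are incompatible in both cases.

\subsection{From Walk-Sums to Resistors}
For a vector $\sigma=(\sigma_a)$, let $\En(\sigma)\triangleq\sigma^\top J\sigma$, and let $|\sigma|$ be the scalar function $a\mapsto\|\sigma_a\|$. For a scalar function $u\ge0$ on the nodes, let $\sigma^u$ result from shrinking each $\sigma_a$ to length $\min\{\|\sigma_a\|,u_a\}$. The next lemma is a matrix version of Kato's inequality and of the domination criteria in~\cite{Ouhabaz}.

\begin{lemma}[Clipping]\label{lem:clip}
Let $\rho(\bN)\le1$. After an invertible linear change of variables within each node, there are conductances $w_{ab}=w_{ba}\ge0$ such that $\D(u)\triangleq\sum_{a<b}w_{ab}(u_a-u_b)^2$ satisfies
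\begin{equation}\label{eq:clip}
\D(|\sigma|)\le\En(\sigma),\qquad\En(\sigma^u)\le\En(\sigma)+\D(u).
\end{equation}
The change of variables may include any common positive factor.
\end{lemma}

\begin{proof}
The Perron vectors of the connected components give a positive $v$ with $\bN v\le v$, whose scale is free. Change variables so that $J_{aa}=v_a^2\mathbf I$. Then $w_{ab}\triangleq\|J_{ab}\|=v_aN_{ab}v_b$ and $k_a\triangleq v_a^2-\sum_{b\ne a}w_{ab}\ge0$, and
\begin{align*}
\En(\sigma)={}&\D(|\sigma|)+\textstyle\sum_ak_a\|\sigma_a\|^2\\
&+2\textstyle\sum_{a<b}\big(w_{ab}\|\sigma_a\|\|\sigma_b\|+\sigma_a^\top J_{ab}\sigma_b\big).
\end{align*}
Every term of the last two sums is nonnegative, and shrinking multiplies it by a factor in $[0,1]$. Finally, $\D(\min\{|\sigma|,u\})\le\D(|\sigma|)+\D(u)$ holds edge by edge.
\end{proof}

Let $\Res(a,b)\triangleq\sup\{(u_a-u_b)^2:\D(u)\le1\}\in[0,\infty]$ be the effective resistance. It obeys the triangle inequality, and, for $a\ne b$, there is a \emph{unit potential} $u$ with values in $[0,1]$, $u_a=1$, $u_b=0$ and $\D(u)=1/\Res(a,b)$~\cite[Ch.~2]{LP}. By equation~\eqref{eq:clip},
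\begin{equation}\label{eq:lip}
\big|\|\sigma_a\|-\|\sigma_b\|\big|^2\le\Res(a,b)\,\En(\sigma).
\end{equation}

\subsection{Proof of the Barriers}
Suppose that every pair $(F,\epsilon)$ has a model that violates Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:clip} to each. For $t\notin F$, let $e(t)=0$ and $a(t)$ be arbitrary. Fix an ultrafilter on the pairs that contains all the tails $\{(F',\epsilon'):F'\supseteq F,\,\epsilon'\le\epsilon\}$. All limits below are taken along it, so they exist in $[-\infty,\infty]$, and finitely many strict inequalities between limits hold simultaneously in almost all models.

We use the inner product $\langle\sigma,\sigma'\rangle\triangleq\sigma^\top J\sigma'$. The linear forms $x_t[\sigma]\triangleq e(t)^\top\sigma_{a(t)}$ then have the inner products $\E\{\tilde x(t)\tilde x(t')\}$, which tend to $C(t,t')$. In particular, the squared norm $\tilde\gamma(t,t')$ of $x_t-x_{t'}$ tends to $\gamma(t,t')$.

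\emph{Step 1: Choice of scale.}
The components of a node may have widely different scales, and we select the smallest one that a readout uses. Let $s_1(t)\ge\dots\ge s_m(t)$ be the singular values of the map $\sigma\mapsto\sigma_{a(t)}$, padded with zeros, and let $v_k(t)$ be orthonormal right singular vectors for the nonzero ones. Then
\begin{equation}\label{eq:svd}
x_t[\sigma]=\textstyle\sum_kc_k(t)\langle v_k(t),\sigma\rangle,
\end{equation}
with $c_k(t)\triangleq0$ for padded $k$, and $\sum_kc_k(t)^2\to C(t,t)>0$.

Let $n$ be the largest index such that $\lim c_n(t_0)\ne0$ for some $t_0\in\T$, and fix such a $t_0$. Thus,
\begin{equation}\label{eq:tail}
\lim c_k(t)=0\quad\text{for all $k>n$ and all $t$}.
\end{equation}
The free factor in Lemma~\ref{lem:clip} scales all $s_k$ and leaves the $c_k$ unchanged, so we may assume $s_n(t_0)=1$. With a suitable sign, $\tau\triangleq v_n(t_0)$ satisfies $\En(\tau)=1$, $\|\tau_{a(t_0)}\|=1$ and $\lim x_{t_0}[\tau]=2\kappa>0$.

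Choose a closed cube $P\subset\T$ of positive size that contains $t_0$ and on which $\gamma\le\kappa^2/8$. Then $\lim x_t[\tau]\ge\kappa$ on $P$. Define $r(t,t')\triangleq\lim\Res(a(t),a(t'))$.

\emph{Step 2: Nearby points are close in resistance.}
Let $t,t'\in P$. In a model with $a(t)\ne a(t')$, let $u$ be $\|\tau_{a(t)}\|$ times the unit potential from $a(t)$ to $a(t')$. The vector $\tau^u$ equals $\tau$ at $a(t)$ and vanishes at $a(t')$, so $(x_t-x_{t'})[\tau^u]=x_t[\tau]$. By Cauchy-Schwarz and equation~\eqref{eq:clip},
\[
x_t[\tau]^2\le\tilde\gamma(t,t')\Big(1+\frac{\|\tau_{a(t)}\|^2}{\Res(a(t),a(t'))}\Big).
\]
If $a(t)=a(t')$, the resistance is zero. In either case, $r(t,t')\le2\kappa^{-2}\gamma(t,t')\lim\|\tau_{a(t)}\|^2$ whenever the last limit is finite.

For $t=t_0$, this gives $r(t_0,\cdot)\le\frac14$ on $P$. Equation~\eqref{eq:lip} then gives $\lim\|\tau_{a(t)}\|\le\frac32$ on $P$, and hence
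\begin{equation}\label{eq:r}
r(t,t')\le5\kappa^{-2}\gamma(t,t')<1,\qquad t,t'\in P.
\end{equation}
Applied to unit vectors in the span of $v_1(t_0),\dots,v_n(t_0)$, equation~\eqref{eq:lip} also gives, by the min-max principle,
\begin{equation}\label{eq:sn}
\lim s_n(t)\ge\tfrac12,\qquad t\in P.
\end{equation}

\emph{Step 3: At most $m$ points are at resistance zero.}
Suppose that $t_1,\dots,t_{m+1}\in P$ are distinct, with $r(t_1,t_j)=0$ for all $j$. The Gram matrix of the forms $x_{t_j}$ tends to a positive definite matrix, with smallest eigenvalue $\lambda>0$. The vectors representing these forms therefore span a space of dimension $m+1$. This space contains a $\sigma$ with $\En(\sigma)=1$ and $\sigma_{a(t_1)}=0$, and $\lim\sum_jx_{t_j}[\sigma]^2\ge\lambda$.

On the other hand, $\|\sigma_{a(t_j)}\|\to0$ by equation~\eqref{eq:lip}. For $k\le n$, equation~\eqref{eq:sn} gives
\[
|\langle v_k(t_j),\sigma\rangle|\le\|\sigma_{a(t_j)}\|/s_n(t_j)\to0.
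\]
With equations~\eqref{eq:svd} and~\eqref{eq:tail}, all $x_{t_j}[\sigma]\to0$, a contradiction.

\emph{Step 4: Smooth priors.}
Divide any subinterval $[t,t']$ of $P$ into $q$ equal parts. The triangle inequality and equation~\eqref{eq:r} give $r(t,t')\le q\cdot o(1/q)$. Thus, $r$ vanishes on $P\times P$, contrary to Step~3. This proves 2).

\emph{Step 5: Two or more dimensions.}
The idea that resistance metrics belong on topologically one-dimensional spaces comes from analysis on fractals, cf.~\cite{HT}. We prove the form needed here by the classical logarithmic cutoff, using two facts on separable metric spaces. First, a closed continuous map with finite fibers cannot lower the topological dimension~\cite[Thm.~VI~7]{HW}. Second, a space of dimension at least $2$ has a continuous map to $\R^2$ with a \emph{stable value}, i.e., one attained by all uniformly close continuous maps~\cite[Thm.~VI~2]{HW}.

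Let $X$ be $P$ with points at $r$-distance zero identified, and with the metric $r$. By equation~\eqref{eq:r} and Step~3, the map $P\to X$ is continuous with finite fibers. So $X$ is compact, $\dim X\ge2$, and some $\Psi:X\to\R^2$ has a stable value. By translating, every continuous map close enough to $\Psi$ covers a disc.

Consider the functions $f(t)=\lim u_{a(t)}$ on $P$, where $u$ is a scalar function on the nodes of each model, with $\max_a|u_a|$ and $\D(u)$ bounded uniformly over the models. They satisfy $|f(t)-f(t')|^2=O(r(t,t'))$, so they are continuous on $X$. They contain the constants, and form an algebra, since
\[
\D(uu')^{1/2}\le\max|u|\,\D(u')^{1/2}+\max|u'|\,\D(u)^{1/2}.
\]
Unit potentials show that they separate the points of $X$. By the Stone-Weierstrass theorem, there are thus $\Phi_a=(u_a,u'_a)$, with $\D(u)+\D(u')\le A$ in all models, such that the image of $t\mapsto\lim\Phi_{a(t)}$ contains a disc $B$.

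Let $\delta<1$ be below half the radius of $B$. Let $\psi:\R^2\to[0,1]$ equal $1$ for $\|y\|\le\delta^2$, equal $0$ for $\|y\|\ge\delta$, and be affine in $\log\|y\|$ in between, so that $\int\|\nabla\psi\|^2=2\pi/\log(1/\delta)$. Put $\varphi^y_a\triangleq\psi(\Phi_a-y)$. Since a translation by $p$ changes $\psi$ by at most $\|p\|\,\|\nabla\psi\|_{L^2}$ in $L^2$, every model satisfies
\begin{equation}\label{eq:cap}
\textstyle\int_{\R^2}\D(\varphi^y)\,\dd y\le2\pi A/\log(1/\delta).
\end{equation}

Choose a finite $F'\subset P$ whose limit images are $\delta^2/2$-dense in $B$. Choose a model in which, on $F'$, every $\Phi_{a(t)}$ is within $\delta^2/2$ of its limit and all resistances are below $1$, which equation~\eqref{eq:r} permits. For each $y\in B$, the function $\varphi^y$ then equals $1$ at one of these nodes and $0$ at another, so $\D(\varphi^y)\ge1$. By equation~\eqref{eq:cap}, the area of $B$ is at most $2\pi A/\log(1/\delta)$, which is false for small $\delta$. This proves 1).\hfill$\square$

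\subsection{Implications of the Barriers}
\emph{1) Observations do not help:} Let independent functions be discretized and coupled by finitely many noisy point observations. The principal submatrix of the posterior precision on the nodes of one function has no larger $\rho(\bN)$ than the whole. It discretizes the covariance of that function given the observations and the other functions. This covariance is continuous and nondegenerate, and its $\gamma$ is no larger than that of the prior, so Theorem~\ref{thm:main} applies to the posterior as well.

\emph{2) Surrogates have an error floor:} A walk-summable surrogate with bounded nodes, such as the Gauss-Markov fit in~\cite{RA}, misses a bandlimited or planar prior by a fixed amount. No refinement, tuning or hidden layer removes this error. Walk-summability in the limit requires nodes of unbounded dimension, such as the function-valued ones of~\cite{RA}.

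\emph{3) The barriers concern the guarantee:} Theorem~\ref{thm:main} does not imply divergence. A smooth state-space prior, for example, is a chain, on which block GaBP is exact. For samples with the exact prior, however, the algorithm itself fails, as we show next.

\section{Grid GaBP With Smooth Priors}\label{sec:grid}
Let $d=1$, and let $x_1,\dots,x_I$ have independent priors. Finitely many observations $y_s$ equal $\sum_i\beta_{s,i}x_i(t_s)$ plus independent noise of variance $\eta^2>0$. \emph{Grid GaBP} is scalar GaBP on the exact posterior of the samples on a finite grid that contains all $t_s$. Its precision is $J=\bigoplus_iL_i+Q$, where $L_i$ is the inverse covariance of the samples of $x_i$, and $Q$ comes from the observations.

\begin{theorem}[Three points suffice]\label{thm:three}
If some $x_i$ has a smooth prior, then every grid has a refinement by three points, which may be placed in any given open subinterval, on which grid GaBP breaks down.
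\end{theorem}

We use the computation-tree argument of~\cite{MJW}, restricted to a path.

\begin{lemma}\label{lem:path}
Let $a_1,\dots,a_{n+1}$ be a walk with $a_{k+2}\ne a_k$ for all $k$. If the $n\times n$ tridiagonal matrix with diagonal $J_{a_ka_k}$ and off-diagonal $-|J_{a_ka_{k+1}}|$ is not positive definite, then GaBP breaks down within $n$ rounds.
\end{lemma}

\begin{proof}
Valid messages are nonpositive. So, at a valid fixed point,
\[
J_{a_k\setminus a_{k+1}}\le J_{a_ka_k}-J_{a_{k-1}a_k}^2/J_{a_{k-1}\setminus a_k}.
\]
The pivots of the tridiagonal matrix obey this recursion with equality, starting from $J_{a_1a_1}$. By induction, the $k$-th pivot is at least $J_{a_k\setminus a_{k+1}}>0$, a contradiction. For the parallel schedule, use the value of $J_{a_k\setminus a_{k+1}}$ in round $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Condition $x_i$ on its samples on the given grid, and let $c(t,t')$ be the conditional correlation. On a closed subinterval free of grid points, the conditional variance is bounded below, so $1-c=O(\gamma)=o(|t-t'|)$. If $1-c$ obeyed the triangle inequality there, it would vanish as in Step~4, contrary to nondegeneracy. Hence, there are three points whose correlations $p=c(t_1,t_2)$, $q=c(t_2,t_3)$ and $r=c(t_1,t_3)$ satisfy $\varsigma\triangleq p+q-r>1$.

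Add these points to the grid. They are unobserved, so the block of $J$ on the three new samples of $x_i$ is the inverse of their conditional covariance. After scaling the variables, it is
\[
\begin{bmatrix}1-q^2&qr-p&pq-r\\ qr-p&1-r^2&pr-q\\ pq-r&pr-q&1-p^2\end{bmatrix}.
\]
The entries of its comparison matrix sum to at most
\[
\textstyle\sum_kJ_{kk}+2J_{12}+2J_{23}-2J_{13}=(1-\varsigma)(3+\varsigma)<0.
\]
All three couplings are nonzero, since otherwise sign changes would turn the block into its comparison matrix, which would then be positive definite. Consider a walk that winds around this triangle. The quadratic form of its tridiagonal matrix at the all-ones vector decreases by a fixed amount per turn, so Lemma~\ref{lem:path} applies after enough turns.
\end{proof}

\section{Example: Mat\'ern and Bandlimited Waveforms}\label{sec:ex}
Let all $x_i$ have the Mat\'ern prior with spectral density $(\alpha^2+\omega^2)^{-\nu-1/2}$, $\alpha,\nu>0$, where $\nu=\frac12$ is the first-order Gauss-Markov prior. We use the grids $\{0,\Delta,\dots,1\}$, $\Delta\triangleq1/K$, that contain the fixed instants $t_s$, and write $L$ for the common $L_i$.

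Fix data whose posterior mean $x^\star$ has $\mu\triangleq\sum_i\int_\T|x_i^\star|>0$, and a tolerance $\epsilon\in(0,\mu)$. Let $\ell_K$ be the first parallel round from which on the estimates satisfy $\Delta\sum_a|\hat x_a-x_a^\star|\le\epsilon$. Constants below do not depend on $K$.

\begin{theorem}[Rounds versus smoothness]\label{thm:mat}
If each observation involves at most two functions, as in the example of~\cite{RA}, then the grid model is walk-summable for $\nu\le\frac12$, with \textup{1)} $\ell_K=\Theta(K^{1+2\nu})$ for $\nu<\frac12$, and \textup{2)} $\ell_K=\Theta(K)$ for $\nu=\frac12$. For any observations and all large $K$, grid GaBP breaks down \textup{3)} within a number of rounds that depends only on $\nu$, if $\nu>\frac12$; and \textup{4)} within three rounds, if the prior is instead stationary with a compactly supported spectral density.
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that a Mat\'ern prior on $[0,1]^d$ has a walk-summable discretization with bounded nodes \emph{if and only if $d=1$ and $\nu\le\frac12$}. The number of rounds approaches order $K^2$ as $\nu\uparrow\frac12$, and drops to order $K$ at $\nu=\frac12$, where the lower bound of~\cite{RA} is attained.

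\subsection{Up to Brownian Smoothness}
\emph{Walk-summability:} Let $\|f\|_C$ be the reproducing-kernel norm of the prior on $\R$. Then $u^\top Lu$ is the minimum of $\|f\|_C^2$ over the $f$ that equal $u$ on the grid. For $\nu=\frac12$, $\|f\|_C^2=\int(\alpha^2f^2+\dot f^2)$. For $\nu<\frac12$, the formula $\lambda^s\propto\int_0^\infty(1-e^{-\lambda u})u^{-1-s}\dd u$, with $s=\nu+\frac12$, gives
\begin{equation}\label{eq:jump}
\|f\|_C^2=\alpha^{2s}\!\int\! f^2+\tfrac12\iint(f(t)-f(t'))^2j(t-t'),
\end{equation}
where $j(t)\propto\int_0^\infty e^{-\alpha^2u-t^2/4u}u^{-3/2-s}\dd u$, which is $\Theta(|t|^{-2-2\nu})$ as $t\to0$.

In both cases, replacing $f$ by $|f|$ or $\min\{f,1\}$ does not increase the norm. So $w_{ab}\triangleq-L_{ab}\ge0$ for $a\ne b$, and $L$ has nonnegative row sums, cf.~\cite{EK}. A tent function of width $2\Delta$ gives $L_{aa}=O(K^{2\nu})$. The trace of $L^{-1}$ gives $\lambda_{\min}(L)=\Omega(1/K)$.

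The comparison matrix of $Q$ is positive semidefinite, as each observation involves at most two functions. Thus $M\succeq\bigoplus_iL$, the entries of $M^{-1}$ are $O(1)$, and $1-\rho(\bN)=\Omega(K^{-1-2\nu})$.

We use the following facts~\cite{WF,MJW}. Let $h$ be the potential vector, which here has $O(1)$ bounded nonzero entries. The mean $x_a^\star$ is the sum, over all walks $a=a_0,\dots,a_n$, of
\[
(h_{a_n}/J_{a_na_n})\textstyle\prod_{k<n}(-J_{a_ka_{k+1}}/J_{a_ka_k}),
\]
and the absolute values of these weights sum to $(M^{-1}|h|)_a=O(1)$. After $\ell$ rounds, $\hat x_a$ is the exact mean at the root of the depth-$\ell$ computation tree, i.e., the sum over the walks whose lifts stay in that tree.

\emph{Proof of 1), upper bound:} Only walks longer than $\ell$ are missing. As $\bN$ is symmetric and commutes with $(\mathbf I-\bN)^{-1/2}$, Cauchy-Schwarz bounds their absolute sum by
\[
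\rho(\bN)^\ell\big((M^{-1})_{aa}\,|h|^\top M^{-1}|h|\big)^{1/2}=O(\rho(\bN)^\ell).
\]
Hence, $\ell_K=O(K^{1+2\nu})$.

\emph{Proof of 1), lower bound:} We first show that $w_{ab}\ge w_0=\Omega(K^{2\nu})$ for samples one, two or three steps apart. Let $f$ be the minimizer with grid values $1_a-1_b$. Then
\[
\|f\|_C^2=L_{aa}+L_{bb}+2w_{ab}=O(K^{2\nu}),
\]
whereas $|f|$ has squared norm at least $L_{aa}+L_{bb}-2w_{ab}$. By equation~\eqref{eq:jump}, with $f_\pm$ the positive and negative parts of $f$,
\[
w_{ab}\ge\textstyle\iint f_+(t)f_-(t')j(t-t').
\]
Moreover, $|f(t)-f(t')|^2\le\|f\|_C^2\gamma(t,t')=O(|K(t-t')|^{2\nu})$. So $f_+\ge\frac12$ near $a$ and $f_-\ge\frac12$ near $b$, on intervals of length $\Omega(\Delta)$, and $w_{ab}=\Omega(\Delta^2\Delta^{-2-2\nu})$, as claimed.

Consider the random walk with transition probabilities $w_{ab}/L_{aa}$, killed with the remaining probability, on the universal covering tree of the graph of $L$. Let $G$ be the inverse of the lift of $L$, given by walk-sums, and fix a root $o$. Every vertex $v$ has two children joined to it by conductances of at least $w_0$. Its subtree thus contains a binary tree with effective conductance at least $w_0$ to infinity. By Rayleigh monotonicity~\cite{LP}, $G(v,v)\le1/w_0$, and, from $v\ne o$, the walk avoids the parent of $v$ forever with probability at least $w_0/(w_0+\max_aL_{aa})=\Omega(1)$.

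The events that the walk hits $v$ and afterwards avoids its parent are disjoint for distinct $v$ of equal depth. Hence, the hitting probabilities from $o$ sum to $O(1)$ at each depth. As $G(o,v)$ is the hitting probability times $G(v,v)$,
\begin{equation}\label{eq:mass}
\textstyle\sum_{v:\,\mathrm{depth}(v)\le\ell}G(o,v)=O((\ell+1)K^{-2\nu}).
\end{equation}

Now take the posterior computation tree rooted at $a$. All its means are $O(1)$, being parts of the walk-sums above. Move the terms of $Q$ to the right-hand side of its linear system. That side is then $O(1)$ and vanishes except at copies of observed nodes. The block of the left-hand side that contains the root is a subtree of the cover just considered.

Therefore, $|\hat x_a|$ is at most a constant times the sum of $G$ between the ends of all non-backtracking paths in the graph of $L$, of length at most $\ell$, from $a$ to an observed node. Sum over $a$, reverse the paths, and apply equation~\eqref{eq:mass} to each of the $O(1)$ observed nodes. This gives
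\[
\Delta\textstyle\sum_a|\hat x_a|=O((\ell+1)K^{-1-2\nu}).
\]
Since $\Delta\sum_a|x_a^\star|\to\mu>\epsilon$, we get $\ell_K=\Omega(K^{1+2\nu})$.

\emph{Proof of 2):} Here, $L$ is tridiagonal. As in~\cite{RA}, the estimate vanishes farther than $\ell\Delta$ from all $t_s$, so $\ell_K=\Omega(K)$.

For the upper bound, let $\mathcal O$ be the nodes $x_i(t_s)$, for all $i$ and $s$. The Schur complement $M^{\mathcal O}$ of $M$ onto $\mathcal O$ is the comparison matrix of the grid $\{t_s\}$. It is thus independent of $K$ and walk-summable, with $\rho(\bN)<\rho_0$ for a fixed $\rho_0<1$.

For a walk from $a$ to $\mathcal O$, record the nodes $o_1,\dots,o_q$ of $\mathcal O$ that it visits, merging consecutive repetitions. Summing over excursions outside $\mathcal O$ performs the Schur complement. So the absolute weights of the walks with a given record sum to the weight of $o_1,\dots,o_q$ in $M^{\mathcal O}$, with potential $|h|$, times the probability that the random walk from $a$ enters $\mathcal O$ at $o_1$.

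Between entries of its record, a walk stays on the chain of one function, so its lift has depth at most $(q+1)K$. Every missing walk thus has $q+1>\ell/K$. The error is $O(\rho_0^{\ell/K})$, and $\ell_K=O(K)$.\hfill$\square$

\subsection{Beyond Brownian Smoothness}
\emph{Proof of 3):} Let $s=\nu+\frac12$, and let integrals over $\theta$ be averages over $[-\pi,\pi]$. The samples have the spectral density $\Delta^{2\nu}f_\Delta(\theta)$, where, as $\Delta\downarrow0$,
\begin{align*}
f_\Delta(\theta)&\triangleq\textstyle\sum_{k\in\mathbb Z}(\alpha^2\Delta^2+(\theta+2\pi k)^2)^{-s}\\
&\uparrow\ \phi_\nu(\theta)\triangleq\textstyle\sum_{k\in\mathbb Z}|\theta+2\pi k|^{-2s}.
\end{align*}

Place a fixed finite sequence $u$, with Fourier transform $\hat u$, on consecutive grid points near a fixed unobserved instant in $(0,1)$. Then
\[
\Delta^{2\nu}u^\top Lu=\textstyle\sup_p\big(2p^\top u-\int|\hat p|^2f_\Delta\big),
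\]
over the sequences $p$ supported on the grid. This is at most $\int|\hat u|^2/f_\Delta$, which tends to $\int|\hat u|^2/\phi_\nu$. Conversely, every fixed finite $p$ eventually fits on the grid and gives at least $2p^\top u-\int|\hat p|^2\phi_\nu$. The supremum of this over $p$ is $\int|\hat u|^2/\phi_\nu$, because the trigonometric polynomials divisible by $(1-e^{\mathrm i\theta})^n$, for an integer $n>\nu$, are dense in $L^2(\phi_\nu\,\dd\theta)$.

By polarization, the normalized couplings of adjacent samples, on any fixed number of these points, tend to
\begin{equation}
g_\nu\triangleq\frac{\int(-\cos\theta)/\phi_\nu}{\int1/\phi_\nu}.
\end{equation}
Since $1/\phi_{1/2}=2-2\cos\theta$, we have $g_{1/2}=\frac12$.

We show that $g_\nu>\frac12$ for $\nu>\frac12$. Write $\phi_\nu(\theta)\propto\int_0^\infty v^{s-1}\vartheta_v(\theta)\,\dd v$, with $\vartheta_v(\theta)\triangleq\sum_ke^{-v(\theta+2\pi k)^2}$. Poisson summation and the Jacobi triple product give
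\[
\partial_\theta\log\vartheta_v(\theta)=-\sum_{n\ge1}\frac{\sin\theta}{\cosh(\frac{2n-1}{4v})+\cos\theta},
\]
which strictly decreases in $v$ for $\theta\in(0,\pi)$. So, for $0<\theta<\theta'<\pi$, the ratio $\vartheta_v(\theta')/\vartheta_v(\theta)$ strictly decreases in $v$.

Up to a constant, $\phi_\nu/\phi_{1/2}$ is the mean of the increasing function $v^{s-1}$ under the density proportional to $\vartheta_v(\theta)$. By Chebyshev's covariance inequality, it strictly decreases on $(0,\pi)$. Thus, $1/\phi_\nu$ is $1/\phi_{1/2}$ times a strictly increasing function. As $-\cos\theta$ also increases, the same inequality gives $g_\nu>g_{1/2}$.

Choose $n$ with $2g_\nu\cos(\pi/(n+1))>1$. For large $K$, the tridiagonal matrix of $n$ consecutive samples is not positive definite, and Lemma~\ref{lem:path} applies. For example, $\phi_{3/2}\propto(2+\cos\theta)/(1-\cos\theta)^2$ gives $g_{3/2}\approx0.746$ and $n=3$.

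\emph{Proof of 4):} For a bandwidth $\omega_0$, the spectral measure of the samples lies on the arc $|\theta|\le\omega_0\Delta$. Let $p_n(\zeta)$ be its monic orthogonal polynomials, with norms $\pi_n$ and real coefficient vectors $\mathbf p_n$. Then $L=\sum_{n=0}^K\mathbf p_n\mathbf p_n^\top/\pi_n^2$. As $p_{n+1}$ has the least norm among monic polynomials of its degree, comparison with $(\zeta-1)p_n$ gives $\pi_{n+1}\le\omega_0\Delta\,\pi_n$.

By Fej\'er's theorem, the zeros of $p_n$ lie in the convex hull of the arc~\cite{Simon}. The coefficients of its real linear and quadratic factors are therefore those of $\zeta-1$ and $(\zeta-1)^2$, up to factors $1-O(\Delta^2)$. Hence, the $k$-th entry of $\mathbf p_n$ has modulus $\binom nk(1-O(\Delta))$, uniformly in $k\le n\le K$.

Since $\binom nk\le\binom Kk$, the term $n=K$ determines every entry of $L$ up to a factor $1+O(\Delta^2)$. All normalized couplings between unobserved samples of one function thus tend to $1$. A path of three such samples is not positive definite once they exceed $1/\sqrt2$, and Lemma~\ref{lem:path} applies.\hfill$\square$

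\section{Conclusion}
The question of Section~\ref{sec:intro} has a restrictive answer: nodes of bounded dimension can stay walk-summable only in one dimension and only up to Brownian smoothness. For Mat\'ern priors, this condition is also sufficient, and it is exactly the condition under which GaBP on uniform samples converges. We have not determined how fast the node dimension must grow with the accuracy, nor whether every smooth prior already makes GaBP break down on uniform grids.

\end{document}
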